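# A (17/10+ε)-Approximation for the Minmax Regret Spanning Tree Problem with an Application to the Midpoint Solution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Minmax regret optimization asks for a solution whose worst-case distance to the optimal objective value is as small as possible. With interval costs, the midpoint solution is a 2-approximation. Chassein and Goerigk refined this to an instance-dependent guarantee λ ≤ 2, and asked for an algorithm whose guarantee is strictly less than 2.

We give such an algorithm for the spanning tree problem, on arbitrary connected graphs with arbitrary rational cost intervals. For every fixed ε > 0, it is deterministic, runs in strongly polynomial time, and has guarantee min{λ, 17/10+ε}. The algorithm is a local search, guided by a potential that rewards the small cuts contained in a tree.

As an application, we compute a guarantee for the midpoint spanning tree that is never worse than λ and exceeds the true ratio of that tree by a factor of at most 17/10+ε.

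## 1 Introduction

Minmax regret is one of the standard criteria for optimization with uncertain costs. Under interval uncertainty, it turns many easy problems into hard ones. The spanning tree problem becomes strongly NP-hard [1, 2]. This holds even if all intervals are [0,1], which is the central spanning tree problem [4].

Kasperski and Zieliński [12] proved that an optimal solution for the midpoint costs is a 2-approximation. Chassein and Goerigk [6, Theorem 3.5] bounded the optimal regret from below using two complementary scenarios, and obtained an instance-dependent guarantee λ ≤ 2. Gilbert and Spanjaard [8] strengthened this lower bound to the value of a zero-sum game, which Mastin, Jaillet and Chin [15] had shown to be computable in polynomial time. All of these guarantees equal 2 in the worst case, also for spanning trees. We know of no better published ratio for this problem. On the negative side, it is NP-hard to approximate within 1.0025 [13].

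In this paper we improve the guarantee for spanning trees from λ to min{λ, 17/10+ε}. The midpoint solution itself can have ratio 2, so we use it only as the starting point of a local search.

The search minimizes an auxiliary potential instead of the regret. This idea is known as non-oblivious local search [14]. Our use of it is inspired by Filmus and Ward [7] and by Traub and Zenklusen [16], who also compare a local optimum with bounded pieces of an optimal solution. We further use Gomory–Hu trees [9] and their connection to minimum cut bases [5], an exchange theorem of Greene and Magnanti [10], and the shifting technique [3, 11]. Our contributions are the potential and its analysis.

The paper is organized as follows. Section 2 fixes notation and expresses the regret through cuts. Section 3 introduces the potential and derives the main theorem from two estimates, which are proved in Section 4. Section 5 returns to the guarantee for the midpoint solution, and Section 6 concludes.

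## 2 Minmax Regret Spanning Trees and Notation

Let $G=(V,E)$ be a connected loopless graph with $n$ nodes and $m$ edges. Parallel edges are allowed. A scenario $c$ picks a cost $c_e$ from a rational interval $[\underline c_e,\overline c_e]$ for each edge. We write $c(F)=\sum_{e\in F}c_e$, and $val^*_c$ for the cost of a minimum spanning tree. The regret of a spanning tree $T$ is

$$Reg(T)=\max_c\,\bigl(c(T)-val^*_c\bigr),$$

and $OPT=\min_T Reg(T)$. The maximum is attained by taking upper bounds on $T$ and lower bounds elsewhere [6, Lemma 2.1].

Let $T_{mid}$ be a minimum spanning tree for the costs $(\underline c+\overline c)/2$. Then $Reg(T_{mid})\le\lambda\cdot OPT$, where $\lambda\le2$ is the guarantee of [6, Theorem 3.5]. We set $\lambda=1$ if $Reg(T_{mid})=0$.

For $F\subseteq E$, let $\kappa(F)$ be the number of components of $(V,F)$, and let $r(F)=n-\kappa(F)$. For $S\subseteq V$, let $\delta(S)$ be the set of edges leaving $S$. Kruskal's algorithm gives the standard identity

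$$c(T)-val^*_c=\int\Bigl(r(\{e:c_e\le t\})-|\{e\in T:c_e\le t\}|\Bigr)\,dt. \tag{1}$$

We refer to $t$ as time. All integrands in this paper are step functions with bounded support.

It is convenient to separate the contribution of bridges. Put $u_e=\overline c_e$. Let $l_e$ be the smallest $t\in[\underline c_e,\overline c_e]$ such that $e$ lies on a cycle of $\{f:\underline c_f\le t\}$, and put $l_e=u_e$ if there is no such $t$. Let $w_e=u_e-l_e$. Denote by $R(T)$ the regret for the intervals $[l_e,u_e]$, and set

$$\beta(T)=\sum_{e\notin T}(l_e-\underline c_e)\ge0 .$$

**Observation 2.1.** *Every spanning tree $T$ satisfies $Reg(T)=R(T)+\beta(T)$.*

*Proof.* Apply (1) to the two worst-case scenarios of $T$. At time $t$, their threshold sets differ in the edges $e\notin T$ with $\underline c_e\le t<l_e$. These edges are bridges of $\{f:\underline c_f\le t\}$, so each adds one to the rank. ∎

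For any two spanning trees $T,T'$, the definition of regret gives

$$u(T\setminus T')-l(T'\setminus T)\le R(T),\qquad w(T\triangle T')\le R(T)+R(T'). \tag{2}$$

The second inequality is the sum of the first and its mirror image.

At time $t$, we partition the edges into

$$U_t=\{e:u_e\le t\},\qquad A_t=\{e:l_e\le t<u_e\},\qquad I_t=\{e:t<l_e\}.$$

The edges of $A_t$ are called *active*. Let $G_t$ arise from $(V,U_t\cup A_t)$ by contracting $U_t$. An active edge lies on a cycle of $\{f:\underline c_f\le t\}$, and all edges of that cycle have $l_f\le t$. Hence $G_t$ has no bridge.

A *$t$-cut* is a cut of $G_t$, that is, a set $\delta(S)\cap A_t$ with $\delta(S)\cap U_t=\emptyset$. The $t$-cuts form a vector space over $\mathbb F_2$, and every nonempty $t$-cut has at least two edges. Let $W_t(F)$ be the subspace of $t$-cuts contained in $F$, and define

$$g_t(F)=\dim W_t(F)=\kappa\bigl(U_t\cup(A_t\setminus F)\bigr)-\kappa(U_t\cup A_t),$$

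$$q_t(T)=|T\cap I_t|+1-\kappa(U_t\cup A_t).$$

Applying (1) to the worst-case scenario of $T$ yields the next lemma. For intervals $[0,1]$, it is the known formula for central spanning trees (see [13, Proposition 1]).

**Lemma 2.2.** *We have $R(T)=\int\rho_t(T)\,dt$, where*

$$\rho_t(T)=r(U_t\cup A_t)-|T\cap U_t|-g_t(T)=|T\cap A_t|+q_t(T)-g_t(T).$$

*In particular, for any two spanning trees,*

$$R(T)-R(T')=u(T)-u(T')+\int\bigl(g_t(T')-g_t(T)\bigr)\,dt. \tag{3}$$

## 3 A Potential Function for Minmax Regret Spanning Trees

By Lemma 2.2, a tree profits from containing many independent cuts. A large cut is easily destroyed by an exchange of edges, so the potential gives it less credit than a small one.

**Definition 3.1.** Let

$$\varphi(2)=5,\quad\varphi(3)=4,\quad\varphi(4)=3,\quad\varphi(5)=\tfrac{12}{5},\quad\varphi(d)=\tfrac{10}{d-1}\ \ (d\ge6).$$

A nonempty cut $B$ has weight $\varphi(B)=\varphi(|B|)$, and the weight of a family is the sum of the weights of its members. Let $\Psi_t(F)$ be the maximum weight of a linearly independent family of $t$-cuts contained in $F$. The *potential* of a spanning tree is

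$$\Phi(T)=10\,u(T)+5\,l(T)+10\,\beta(T)-\int\Psi_t(T)\,dt .$$

The function $\varphi$ is decreasing and convex, and it satisfies

$$\varphi(d)\ge7-d,\qquad(d-1)\varphi(d)\le10,\qquad d\,\varphi(d)\le12. \tag{4}$$

Let $W_t^k(F)$ be the span of the $t$-cuts in $F$ with at most $k$ edges, and put $\theta_k=\varphi(k)-\varphi(k+1)$.

Form a connected graph $\Gamma_t(F)$ from $G_t$ as follows: identify one node from each component, and contract all edges outside $F$. The cuts of $\Gamma_t(F)$ are exactly the elements of $W_t(F)$.

Recall that a Gomory–Hu tree [9] is a tree on the nodes of a graph in which every edge induces a minimum cut between its two ends. We use unit capacities, and we identify each tree edge with the cut it induces.

**Lemma 3.2** (cf. [5])**.** *The edges of a Gomory–Hu tree of $\Gamma_t(F)$ form a basis $\mathcal B$ of $W_t(F)$. Every cut $Q\in W_t(F)$ is a sum of basis cuts of size at most $|Q|$. Moreover,*

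$$\Psi_t(F)=\varphi(\mathcal B)=\sum_{k\ge2}\theta_k\dim W_t^k(F). \tag{5}$$

*Proof.* The cuts induced by the edges of any tree on the node set form a basis, and the cut of a node set $S$ is the sum of the tree edges leaving $S$. Each of these is a minimum cut between two nodes that $S$ separates, so it is no larger than the cut of $S$.

Thus the basis cuts of size at most $k$ span $W_t^k(F)$. An independent family has at most $\dim W^k_t(F)$ members of size at most $k$. Since $\varphi(d)=\sum_{k\ge d}\theta_k$, we get (5). ∎

The function $\Psi_t$ changes only at endpoints of the intervals. Hence $\Phi(T)$ can be evaluated with $O(m)$ Gomory–Hu trees.

We now compare a spanning tree $T$ with an optimal tree $T^*\ne T$. Write

$$C=T\cap T^*,\qquad X=T^*\setminus T,\qquad Y=T\setminus T^*.$$

Fix an integer $N\ge10$, and put $\eta=1/N$ and $K=12N^{N+1}$.

The first estimate says that much of the weight of $T^*$ can be collected by inserting only a few edges of $X$ at a time. Let

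$$\nu_t=|X\cap A_t|-g_t(T^*)+g_t(C).$$

**Lemma 3.3.** *There are a partition of $X$ into blocks $X_i$ of at most $K$ edges and, for every $t$, an independent family $\mathcal F_t$ of $t$-cuts, each contained in some $C\cup X_i$, such that*

$$\int\varphi(\mathcal F_t)\,dt\ \ge\ \int\bigl(5g_t(T^*)-2\rho_t(T^*)+2q_t(T^*)-5\nu_t\bigr)\,dt-30\eta\,w(X).$$

The second estimate bounds the weight lost by deleting edges of $Y$. It also pays for new cuts that depend on cuts already in $T$. This overlap is measured by

$$\omega_t=\sum_{k\ge2}\theta_k\dim\bigl(W_t^k(T)\cap W_t(C)\bigr).$$

**Lemma 3.4.** *For every partition of $Y$ into sets $Y_i$ and every $t$,*

$$\sum_i\bigl(\Psi_t(T)-\Psi_t(T\setminus Y_i)\bigr)+\omega_t\ \le\ 10g_t(T)-5g_t(C)+2q_t(T^*).$$

Both lemmas are proved in Section 4. To combine them, we use the following theorem of Greene and Magnanti [10]. If $X$ and $Y$ are bases of a matroid and $X$ is partitioned into sets $X_i$, then $Y$ can be partitioned into sets $Y_i$ such that every $(X\setminus X_i)\cup Y_i$ is a basis.

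**Lemma 3.5.** *There are at most $n-1$ spanning trees $T_i$ with $|T_i\setminus T|\le K$ such that*

$$\sum_i\bigl(\Phi(T_i)-\Phi(T)\bigr)\le(17+30\eta)\,OPT-(10-30\eta)\,Reg(T).$$

*Proof.* Take the blocks of Lemma 3.3. In the graphic matroid of $T\cup T^*$ with $C$ contracted, $X$ and $Y$ are complementary bases. They are therefore bases of the dual matroid as well. Apply the exchange theorem to the dual and take complements. This gives a partition of $Y$ such that every

$$T_i=(T\setminus Y_i)\cup X_i$$

is a spanning tree.

Fix $t$, and partition $\mathcal F_t$ into families $\mathcal F_{t,i}$ of cuts contained in $C\cup X_i$. Let $L_i$ be the span of $\mathcal F_{t,i}$. Since $T_i$ contains both $T\setminus Y_i$ and $C\cup X_i$,

$$\dim W_t^k(T_i)\ge\dim W_t^k(T\setminus Y_i)+|\{B\in\mathcal F_{t,i}:|B|\le k\}|-\dim\bigl(W_t^k(T)\cap L_i\bigr).$$

The spaces $W_t^k(T)\cap L_i$ form a direct sum inside $W_t^k(T)\cap W_t(C)$. Multiply the inequality by $\theta_k$ and sum over $k$ and $i$. By (5) and Lemma 3.4,

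$$\sum_i\bigl(\Psi_t(T_i)-\Psi_t(T)\bigr)\ge\varphi(\mathcal F_t)-10g_t(T)+5g_t(C)-2q_t(T^*).$$

Now integrate, and insert Lemma 3.3 and the definition of $\nu_t$. The terms $g_t(C)$ and $q_t(T^*)$ cancel. As $\int|X\cap A_t|\,dt=w(X)$, we obtain

$$\int\sum_i\bigl(\Psi_t(T_i)-\Psi_t(T)\bigr)dt\ge10\int\bigl(g_t(T^*)-g_t(T)\bigr)dt-2R(T^*)-(5+30\eta)\,w(X).$$

The other terms of $\Phi$ are affine in the tree. Their changes therefore add up to their change from $T$ to $T^*$. Using (3), Observation 2.1 and $l(X)+w(X)=u(X)$, we get

$$\sum_i\bigl(\Phi(T_i)-\Phi(T)\bigr)\le10\bigl(OPT-Reg(T)\bigr)+5\bigl(u(X)-l(Y)\bigr)+2R(T^*)+30\eta\,w(X).$$

By (2), we have $u(X)-l(Y)\le R(T^*)\le OPT$ and $w(X)\le OPT+Reg(T)$. The claim follows. ∎

The algorithm is as follows.

1. Set $T=T_{mid}$. If $Reg(T_{mid})=0$, return $T$.
2. While there is a spanning tree $T'$ with $|T'\setminus T|\le K$ and $\Phi(T')\le\Phi(T)-\eta\,Reg(T_{mid})/n$, replace $T$ by $T'$.
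3. Return whichever of $T$ and $T_{mid}$ has smaller regret.

We can now state the main result.

**Theorem 3.6.** *Fix $\varepsilon>0$, and choose an integer $N\ge\max\{10,12/\varepsilon\}$. For every connected graph with rational cost intervals, the algorithm runs in strongly polynomial time and returns a spanning tree $T_\varepsilon$ with*

$$Reg(T_\varepsilon)\le\min\Bigl\{\lambda,\ \frac{17}{10}+\varepsilon\Bigr\}\cdot OPT .$$

*Proof.* The bound $\lambda$ follows from Step 3. Let $T$ be the tree at the end of Step 2, and assume $T\neq T^*$. Each summand in Lemma 3.5 exceeds $-\eta\,Reg(T_{mid})/n$, so their sum is at least $-2\eta\,OPT$. Thus

$$Reg(T)\le\frac{17+32\eta}{10-30\eta}\,OPT\le\Bigl(\frac{17}{10}+12\eta\Bigr)OPT .$$

To bound the number of iterations, let $T^\circ$ minimize $\Phi$ over all spanning trees. By Lemma 3.5, $Reg(T^\circ)\le3\,OPT$.

We have $\Psi_t(T^\circ)\le\Psi_t(T_{mid})$ unless an edge of $T^\circ\setminus T_{mid}$ is active, and $0\le\Psi_t\le5n$ in any case. Since $u$ and $l$ are scenarios for $R$, inequality (2) gives

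$$\Phi(T_{mid})-\Phi(T^\circ)\le15R(T_{mid})+10\beta(T_{mid})+5n\,w(T^\circ\setminus T_{mid})\le(15+20n)\,Reg(T_{mid}).$$

Hence there are $O(n^2N)$ iterations. Each of them evaluates $\Phi$ on $m^{O(K)}$ trees. ∎

## 4 Proving the Two Estimates

Sections 4.1 and 4.2 prove Lemma 3.3. Sections 4.3 and 4.4 prove Lemma 3.4.

### 4.1 Small Cuts of the Optimal Tree

Let $E_t^*=U_t\cup(A_t\setminus T^*)$. The components of $(V,E_t^*)$ are the *parts* at time $t$.

Let $M$ be a minimum spanning tree for the costs $u$ on $C$ and $l$ elsewhere. The components of $(V,M\cap E_t^*)$ are the *pieces* at time $t$. Each part is a union of pieces, and both parts and pieces only grow with $t$.

The edges of cost at most $t$ in this scenario are $E_t^*\cup(X\cap A_t)$, and $M$ contains a spanning forest of them. With $\kappa_t=\kappa(U_t\cup A_t)$, there are therefore $\kappa_t+g_t(C)+|M\cap X\cap A_t|$ pieces. There are $\kappa_t+g_t(T^*)$ parts. Consequently,

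$$\nu_t=|(X\cap A_t)\setminus M|+\#\text{pieces}-\#\text{parts}. \tag{6}$$

For each edge of $X\setminus M$, call one end its *head* and the other its *tail*. A part is *good* if it is a single piece and contains no head of an edge in $(X\cap A_t)\setminus M$. By (6), at most $\nu_t$ parts are not good.

For a part $S$, put $d_t(S)=|\delta(S)\cap A_t|$. A *candidate* is a pair $(S,t)$ such that $S$ is a good part at time $t$ and $2\le d_t(S)\le6$. Its *value* is $7-d_t(S)$, which is at most 5.

Call a component of $(V,U_t\cup A_t)$ *split* if it has at least two parts. Let $j_t$ be the number of split components. Exactly $g_t(T^*)+j_t$ parts have $d_t(S)>0$, and all of these have $d_t(S)\ge2$. Their numbers $d_t(S)$ add up to at most $2|T^*\cap A_t|$. By Lemma 2.2, the candidates at time $t$ thus have total value at least

$$7\bigl(g_t(T^*)+j_t\bigr)-2|T^*\cap A_t|-5\nu_t=5g_t(T^*)-2\rho_t(T^*)+2q_t(T^*)-5\nu_t+7j_t. \tag{7}$$

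For a candidate, write $\partial(S,t)=\delta(S)\cap A_t\cap X$.

**Lemma 4.1.** *Let $J^+$ be the graph on node set $X$ in which two elements are adjacent if they lie in $\partial(S,t)$ for some candidate. Then $J^+$ has a tree decomposition with bags of size at most 12.*

*Proof.* Extend $M$ to a tree $M^+$ by attaching each edge of $X\setminus M$ at its tail, with a new leaf as its other end. For a piece $S$ at time $t$, let $\partial^+(S,t)$ consist of the edges of $X\cap A_t$ that leave $S$ in $M^+$. For candidates, $\partial^+=\partial$.

Consider all pairs $(S,t)$ such that $t$ is an interval endpoint, $S$ is a piece at time $t$, and $|\partial^+(S,t)|\le6$. Put $(S',t')\le(S,t)$ if $S'\subseteq S$ and $t'\le t$. Two pairs whose sets intersect are comparable. After adding a top element with $\partial^+=\emptyset$, the order is a rooted tree, and the children of each element have disjoint sets.

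We claim the following separation property.

> If $e$ lies in $\partial^+$ of some pair $\le(S,t)$, and also in $\partial^+(S'',t'')$ for some $(S'',t'')\not\le(S,t)$, then $e\in\partial^+(S,t)$.

The first assumption shows that $e$ has an end in $S$ and that $l_e\le t$. If $(S'',t'')>(S,t)$, then $e$ leaves $S$ and $u_e>t''\ge t$. Otherwise $S''$ is disjoint from $S$, so $e$ is an edge of $M$ joining $S$ to $S''$. In this case $u_e>t$ as well, because an edge of $M\cap U_t$ lies inside a piece. This proves the property.

We construct, by induction, a decomposition for the cliques $\partial^+$ of all pairs $\le\pi$, with some bag containing $\partial^+(\pi)$. Let $\pi_1,\pi_2,\dots$ be the children of $\pi$, and contract their sets in $M^+$. In the resulting tree, give the node of $\pi_i$ the bag $\partial^+(\pi_i)\cup\partial^+(\pi)$. Give every other node the bag $\partial^+(\pi)$. Attach the decomposition for $\pi_i$ to the node of $\pi_i$, through a bag containing $\partial^+(\pi_i)$.

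An edge of $M^+$ that lies in two sets $\partial^+(\pi_i)$ joins the two corresponding nodes. Together with the separation property, this shows that the bags containing any given element are connected. All bags have size at most 12. ∎

### 4.2 Forming the Blocks

A cut may contain edges of very different widths $w_e$. To prevent this, we use each candidate slightly before its own time.

Order $X$ by nondecreasing width, breaking ties in a fixed way. If $\partial(S,t)\neq\emptyset$, call its last edge $e$ the *leader* of $(S,t)$, and set $\tau=t-\eta w_e$. Discard the candidate if $\tau<l_e$. If $\partial(S,t)=\emptyset$, set $\tau=t$.

At any time, an edge leaves at most two parts. Hence the discarded value, integrated over time, is at most $10\eta\,w(X)$.

To each remaining candidate, assign the set

$$B(S,t)=\delta(S)\cap A_\tau .$$

Since $S$ is a union of parts at time $\tau$, this is a $\tau$-cut contained in $T^*$. It is nonempty, because it contains the leader if there is one. It is contained in $\delta(S)\cap A_t$, because no edge of $U_t$ leaves $S$. By (4), its weight is at least the value of the candidate.

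Every edge $f\in B(S,t)\cap X$ is active at both $\tau$ and $t$. If $e$ is the leader, it follows that

$$\eta w_e<w_f\le w_e. \tag{8}$$

Let $J$ be the graph on $\{e\in X:w_e>0\}$ in which two elements are adjacent if they lie in a common cut $B(S,t)$. It is a subgraph of $J^+$. We break it into small components in two steps.

First, give each $e$ the class $\lfloor\log_Nw_e\rfloor$. By (8), the classes of adjacent elements differ by at most one. Delete all elements in the residue class modulo $N$ that has least total width. This removes width at most $\eta\,w(X)$. Within each remaining component, any two widths differ by a factor of at most $N^N$.

Second, consider a remaining component with $p$ elements, and root a tree decomposition given by Lemma 4.1. Repeatedly choose a lowest bag whose subtree contains more than $K$ unprocessed elements. Delete the unprocessed elements of that bag, and mark all elements of the subtree as processed. This deletes at most $12p/K$ elements and leaves components of size at most $K$. The deleted elements carry at most a fraction $12N^N/K=\eta$ of the width of the component.

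Let $Z$ be the set of all deleted elements, so that $w(Z)\le2\eta\,w(X)$. The blocks are the components of $J-Z$, together with a singleton for every other edge of $X$.

Discard all candidates whose cut meets $Z$. An edge $f\in Z$ affects at most two candidates at each time in $[l_f,u_f)$, and none at other times. This step therefore costs integrated value at most $10\,w(Z)\le20\eta\,w(X)$. Each surviving cut lies in some $C\cup X_i$.

It remains to ensure independence. Fix $\tau$, and consider the surviving candidates assigned to time $\tau$. List those without a leader first, and then the others in the order of their leaders. Let $V^+$ be the union of the split components at time $\tau$. We show that each listed set contains a node of $V^+$ that lies in no earlier set.

The sets without a leader are disjoint parts inside $V^+$, so the statement holds for them. Let $(S,t)$ have leader $e$, and let $v$ be the end of $e$ in $S$. Since $e$ is active at time $\tau$ and joins two different parts at that time, $v\in V^+$.

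Suppose that an earlier candidate $(S',t')$ has $v\in S'$. Then $\tau\le t'\le t$, so $S'\subseteq S$ and $e\in\partial(S',t')$. The leader of $(S',t')$ must therefore be $e$. This forces $(S',t')=(S,t)$, a contradiction.

Thus the indicator vectors of the sets $S\cap V^+$ are linearly independent. On unions of parts inside $V^+$, the linear map $S\mapsto\delta(S)\cap A_\tau$ has a kernel of dimension $j_\tau$. Components that are not split contribute nothing to these cuts. Dropping at most $j_\tau$ cuts, of total weight at most $5j_\tau$, therefore leaves an independent family $\mathcal F_\tau$.

For a fixed leader, the map $t\mapsto\tau$ is a translation, so it preserves integrated value. We integrate (7) and subtract the losses $10\eta\,w(X)$, $20\eta\,w(X)$ and $\int5j_t\,dt$. This proves Lemma 3.3. ∎

### 4.3 Repairing a Cut Basis

Fix $t$, and let $\mathcal B$ be the Gomory–Hu basis of $\Gamma=\Gamma_t(T)$. For $B\in\mathcal B$, put

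$$d(B)=|B|,\qquad\gamma(B)=|B\cap C|,\qquad y(B)=|B\cap Y|=d(B)-\gamma(B).$$

We call $(d(B),\gamma(B))$ the *type* of $B$. Let $\chi(B)=1$ if $\gamma(B)=0$, and $\chi(B)=0$ otherwise. The basis cuts with $\gamma=0$ are independent and avoid $T^*$. Since $\kappa(U_t\cup(A_t\cap T^*))\le|T^*\cap I_t|+1$, we have

$$\sum_{B\in\mathcal B}\chi(B)\le g_t(E\setminus T^*)\le q_t(T^*). \tag{9}$$

Call the components of $\Gamma$ with respect to its $Y$-edges *clusters*. The cut of a node set lies in $C$ exactly when the set is a union of clusters. Hence there are $g_t(C)+1$ clusters.

Identify the nodes of each cluster in the Gomory–Hu tree. This gives a connected multigraph $H$ with edge set $\mathcal B$. The elements of $W_t(C)$ are precisely the sums of basis cuts over edge cuts of $H$.

For a node $v$ of $H$, or of a contraction of $H$, let $\mathcal B_v$ be the set of non-loop edges at $v$. Put $Q_v=\sum_{B\in\mathcal B_v}B$. Then $Q_v\subseteq C$, and Lemma 3.2 gives

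$$\max_{B\in\mathcal B_v}d(B)\le|Q_v|\le\sum_{B\in\mathcal B_v}\gamma(B). \tag{10}$$

An edge $B\in\mathcal B_v$ is *cheap at $v$* if

$$y(B)\bigl(\varphi(B)-\varphi(Q_v)\bigr)+\varphi(B)\le5+2\chi(B). \tag{11}$$

As long as some edge $B$ is cheap at some node $v$, record $Q(B)=Q_v$ and contract $B$. Let $\mathcal E$ be the set of contracted edges. Let $H'$ be the final graph, with $h$ nodes and edge set $\mathcal B'=\mathcal B\setminus\mathcal E$. Then

$$|\mathcal E|+h-1=g_t(C). \tag{12}$$

**The overlap.** Extend $\mathcal E$ by a spanning tree of $H'$ to a spanning tree $\mathcal T$ of $H$. Every nonempty edge cut of $H$ meets $\mathcal T$. So an element of $W_t(C)$ is determined by its coordinates on $\mathcal T$. By Lemma 3.2, the dimension of $W_t^k(T)\cap W_t(C)$ is then at most the number of cuts in $\mathcal T$ of size at most $k$. Consequently,

$$\omega_t\le\varphi(\mathcal T)\le\varphi(\mathcal E)+4(h-1)+|\{B\in\mathcal B':d(B)=2\}|. \tag{13}$$

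**The loss.** Fix one set $Y_i$, and write $\mu(B)=|B\cap Y_i|$. Call $B$ *hit* if $\mu(B)>0$. We build an independent family of cuts in $T\setminus Y_i$.

Keep all basis cuts that are not hit, and replace each hit $B\in\mathcal E$ by $Q(B)$. The cut $Q(B)$ is the sum of $B$ and of edges that are contracted later or belong to $\mathcal B'$. The replacement is thus triangular. It preserves independence together with any independent family in the span of $\mathcal B'$.

Next, consider a node $v$ of $H'$ with $\mathcal B_v\neq\emptyset$, and set

$$\Delta_v=\max_{B\in\mathcal B_v}d(B),\qquad\psi_v=\tfrac12\varphi(2\Delta_v-2).$$

Each $f\in Y_i$ lies in an even number of cuts of $\mathcal B_v$, because $Q_v\subseteq C$. For each $f$, arrange these cuts in pairs. The pairs form a multigraph on the hit cuts of $\mathcal B_v$, and we call its components *groups*. The sum of the cuts in a group is a nonempty cut that avoids $Y_i$.

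Suppose a group has $a$ cuts and $p$ pairs, so that $a\le p+1$. Its sum has at most $a\Delta_v-2p\le\Delta_v+p(\Delta_v-2)$ edges. Also, $\sum(\mu(B)-1)=2p-a\ge p-1$, where the sum runs over the group. Convexity of $\varphi$ gives

$$\varphi(\text{sum})+\sum_{B\in\text{group}}(\mu(B)-1)\varphi(B)\ \ge\ \varphi\bigl(\Delta_v+p(\Delta_v-2)\bigr)+(p-1)\varphi(\Delta_v)\ \ge\ 2p\,\psi_v. \tag{14}$$

Every hit non-loop edge of $H'$ belongs to exactly two groups, one at each end. So the groups are the nodes of a loopless graph without isolated nodes, and the group sums are its stars. In each component of this graph, omit the group whose sum has least weight. The remaining sums are independent and retain at least half of the total weight. They involve only hit cuts of $\mathcal B'$, so we may add them to our family.

At a node $v$, the numbers $2p$ add up to $\sum_{B\in\mathcal B_v}\mu(B)$. Write $\varphi(B)=\mu(B)\varphi(B)-(\mu(B)-1)\varphi(B)$ for each hit $B\in\mathcal B'$, and apply (14) with factor $\frac12$. We find

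$$\Psi_t(T)-\Psi_t(T\setminus Y_i)\le\sum_{B\in\mathcal E}\mu(B)\bigl(\varphi(B)-\varphi(Q(B))\bigr)+\sum_{B\in\mathcal B'}\mu(B)\varphi(B)-\frac12\sum_v\sum_{B\in\mathcal B_v}\mu(B)\psi_v. \tag{15}$$

Here we used $\varphi(B)\ge\varphi(Q(B))$, which follows from (10). Summing (15) over $i$ replaces $\mu(B)$ by $y(B)$.

Define the *slack* of $B\in\mathcal B'$ as

$$sl(B)=10+2\chi(B)-y(B)\varphi(B)-\mathbf 1[d(B)=2].$$

It is nonnegative, by (4) for $d(B)\geq3$ and by inspection for $d(B)=2$. Put

$$\sigma_v=\sum_{B\in\mathcal B_v}\bigl(sl(B)+y(B)\psi_v\bigr).$$

Each edge belongs to at most two sets $\mathcal B_v$. Thus (11), (13) and (15) show that the left-hand side of Lemma 3.4 is at most

$$5|\mathcal E|+10|\mathcal B'|+2\sum_{B\in\mathcal B}\chi(B)+4(h-1)-\frac12\sum_v\sigma_v. \tag{16}$$

Lemma 4.2 below gives $\frac12\sum_v\sigma_v\ge9(h-1)$, which is trivial for $h=1$. Since $|\mathcal B'|=g_t(T)-|\mathcal E|$, expression (16) is at most

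$$10g_t(T)-5\bigl(|\mathcal E|+h-1\bigr)+2\sum_{B\in\mathcal B}\chi(B).$$

Together with (9) and (12), this proves Lemma 3.4. ∎

### 4.4 Nodes without Cheap Edges

**Lemma 4.2.** *If $h\ge2$, then $\sigma_v\ge18$ for every node $v$ of $H'$.*

*Proof.* Write $\Delta=\Delta_v$, $\psi=\psi_v$ and $s=|Q_v|$. No edge at $v$ has $y(B)=0$, since such an edge is cheap. An edge of type $(d,\gamma)$ with $\gamma\ge1$ contributes

$$\sigma(d,\gamma)=10-\mathbf 1[d=2]-(d-\gamma)\bigl(\varphi(d)-\psi\bigr)$$

to $\sigma_v$. An edge of type $(d,0)$ contributes at least $d\psi$. By (10), if every edge at $v$ contributes at least $\alpha\gamma$, then $\sigma_v\ge\alpha s$.

Among the edges of size $\Delta$ at $v$, let $B_0$ have the largest value $\gamma_0$ of $\gamma$. Since $B_0$ is not cheap,

$$(\Delta-\gamma_0)\bigl(\varphi(\Delta)-\varphi(s)\bigr)+\varphi(\Delta)>5+2\cdot\mathbf 1[\gamma_0=0]. \tag{17}$$

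For $\Delta\le4$, the contributions and the lower bound on $s$ implied by (17) are as follows.

| $\Delta$ | $\psi$ | $(2,1)$ | $(3,1)$ | $(3,2)$ | $(4,1)$ | $(4,2)$ | $(4,3)$ | bound on $s$ |
|---|---|---|---|---|---|---|---|---|
| 2 | 5/2 | 13/2 | | | | | | $s\ge3$ |
| 3 | 3/2 | 11/2 | 5 | 15/2 | | | | $s\ge4$; $s\ge5$ if $\gamma_0=2$ |
| 4 | 1 | 5 | 4 | 7 | 4 | 6 | 8 | $s\ge6$; $s\ge12$ if $\gamma_0=3$ |

For $\Delta=2$, we get $\sigma_v\ge\frac{13}2\cdot3$. For $\Delta=3$, we get $\sigma_v\ge\frac{15}4\cdot5$ if $\gamma_0=2$, and $\sigma_v\ge5\cdot4$ otherwise. For $\Delta=4$, we get $\sigma_v\ge\frac83\cdot12$ if $\gamma_0=3$, and $\sigma_v\ge3\cdot6$ otherwise. All these bounds are at least 18.

Now let $\Delta\ge5$, so that $\psi=5/(2\Delta-3)\le5/7$. For $d=2,3,4$, the value $\sigma(d,1)$ equals $4+\psi$, $2+2\psi$ and $1+3\psi$, respectively. For $d\ge5$, it is at least $(d-1)\psi$. Hence

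$$\sigma(d,1)\ge4\psi>\frac{10}{\Delta-1}$$

for all $d$. For $d\ge3$, the formula for $\sigma(d,\gamma)$ is affine in $\gamma\in[1,d]$ and equals 10 at $\gamma=d$. It follows that:

- every edge contributes at least $10\gamma/\Delta$;
- every edge contributes at least $10\gamma/(\Delta-1)$, unless $d=\Delta$ and $\gamma\ge2$.

We distinguish three cases, using $\varphi(\Delta)\le10/(\Delta-1)$.

*Case $\gamma_0\ge3$.* By (17),

$$(\Delta-3)\varphi(s)<(\Delta-2)\varphi(\Delta)-5\le\frac{5(\Delta-3)}{\Delta-1}.$$

Thus $\varphi(s)<\varphi(2\Delta-1)$, so $s\ge2\Delta$ and $\sigma_v\ge20$.

*Case $\gamma_0=2$.* By (17), $(\Delta-2)\varphi(s)<5$. Thus $\varphi(s)<\varphi(2\Delta-3)$, so $s\ge2\Delta-2$. Moreover,

$$\sigma(\Delta,2)\ge\frac{10}{\Delta-1}+(\Delta-2)\psi\ge\frac{10}{\Delta-1}+\frac{15}{7}\ge\frac{18}{\Delta-1}.$$

Every edge therefore contributes at least $9\gamma/(\Delta-1)$, and $\sigma_v\ge18$.

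*Case $\gamma_0\le1$.* Put $s_0=2\Delta-4$ for $\Delta\le7$, and $s_0=2\Delta-5$ for $\Delta\ge8$. The expression

$$(\Delta-1)\bigl(\varphi(\Delta)-\varphi(s_0)\bigr)+\varphi(\Delta)$$

equals $4$, $34/7$ and $5$ for $\Delta=5,6,7$. For $\Delta\ge8$, it equals $5-\frac{10}{\Delta-3}+\frac{10}{\Delta-1}$. It is thus always at most 5. Also, $\varphi(\Delta)-\varphi(s_0)\le2$. Hence (17) forces $s\ge s_0+1$, for both values of $\gamma_0$.

The edges other than $B_0$ then have $\sum\gamma\ge s_0$, so they contribute at least $10s_0/(\Delta-1)$. For $\Delta=5$, this is 15, and $B_0$ contributes at least $\frac25+\frac{20}7>3$. For $\Delta\ge6$, it is at least $110/7$, and $B_0$ contributes at least $(\Delta-1)\psi>5/2$. In both cases, $\sigma_v>18$. ∎

## 5 Adapting the Guarantee for the Midpoint Solution

No analysis can give the midpoint tree itself a worst-case ratio below 2. Take a triangle with one edge doubled, and let all intervals be $[0,1]$. Every spanning tree is a midpoint solution. The tree formed by the two single edges has regret 1, and all other trees have regret 2.

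The instance-dependent guarantee can nevertheless be sharpened. Let $LB^*$ be the best lower bound on $OPT$ obtainable from a probability distribution over scenarios. It is at least as large as the bound of Chassein and Goerigk [8], and it is computable in polynomial time [15].

Even $LB^*$ can certify only the ratio 2 for an optimal tree. For two parallel edges with intervals $[0,1]$, we have $Reg(T_{mid})=OPT=1$ and $LB^*=1/2$. Theorem 3.6 reduces this error on every spanning tree instance.

**Theorem 5.1.** *Fix $\varepsilon>0$. For a spanning tree instance with rational cost intervals and $OPT>0$, one can compute in polynomial time a number $\lambda_\varepsilon$ with*

$$\frac{Reg(T_{mid})}{OPT}\ \le\ \lambda_\varepsilon\ \le\ \min\Bigl\{\frac{Reg(T_{mid})}{LB^*},\ \Bigl(\frac{17}{10}+\varepsilon\Bigr)\frac{Reg(T_{mid})}{OPT}\Bigr\}.$$

*In particular, $\lambda_\varepsilon\le\lambda$.*

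*Proof.* We may assume that $\varepsilon$ is rational. Let

$$LB=\max\Bigl\{LB^*,\ \frac{Reg(T_\varepsilon)}{17/10+\varepsilon}\Bigr\}.$$

By Theorem 3.6, $OPT/(17/10+\varepsilon)\le LB\le OPT$. Take $\lambda_\varepsilon=Reg(T_{mid})/LB$. ∎

## 6 Conclusions and Further Research

For spanning trees with interval costs, we replaced the guarantee $\lambda\le2$ by $\min\{\lambda,17/10+\varepsilon\}$, for every fixed $\varepsilon>0$. This answers the question of Chassein and Goerigk for this problem. It also gives a lower bound within a factor $17/10+\varepsilon$ of the optimal regret, whereas bounds from scenario distributions can be off by a factor of 2.

The proof relies on base exchanges and on the cut structure of graphs. It does not cover the other problems treated in [6]. The exponent of the running time grows very quickly with $1/\varepsilon$, so the result is a theoretical one. We also do not claim that $17/10$ is tight for the algorithm. It would be interesting to find a practical method with a comparable guarantee, and to narrow the gap to the hardness bound of [13].

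## References

[1] I. D. Aron and P. Van Hentenryck. On the complexity of the robust spanning tree problem with interval data. *Operations Research Letters* 32:36–40, 2004.

[2] I. Averbakh and V. Lebedev. Interval data minmax regret network optimization problems. *Discrete Applied Mathematics* 138:289–301, 2004.

[3] B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. *Journal of the ACM* 41:153–180, 1994.

[4] S. Bezrukov, F. Kaderali and W. Poguntke. On central spanning trees of a graph. In *Combinatorics and Computer Science*, LNCS 1120, 53–57, 1996.

[5] F. Bunke, H. W. Hamacher, F. Maffioli and A. Schwahn. Minimum cut bases in undirected networks. *Discrete Applied Mathematics* 158:277–290, 2010.

[6] A. Chassein and M. Goerigk. A new bound for the midpoint solution in minmax regret optimization with an application to the robust shortest path problem. *European Journal of Operational Research* 244:739–747, 2015. Statement numbers refer to the preprint of May 2014.

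[7] Y. Filmus and J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM Journal on Computing* 43:514–542, 2014.

[8] H. Gilbert and O. Spanjaard. A double oracle approach to minmax regret optimization problems with interval data. arXiv:1602.01764.

[9] R. E. Gomory and T. C. Hu. Multi-terminal network flows. *Journal of SIAM* 9:551–570, 1961.

[10] C. Greene and T. L. Magnanti. Some abstract pivot algorithms. *SIAM Journal on Applied Mathematics* 29:530–539, 1975.

[11] D. S. Hochbaum and W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM* 32:130–136, 1985.

[12] A. Kasperski and P. Zieliński. An approximation algorithm for interval data minmax regret combinatorial optimization problems. *Information Processing Letters* 97:177–180, 2006.

[13] A. Kasperski and P. Zieliński. Inapproximability of minmax regret optimization problems with interval costs. arXiv:2612.24935, 2026.

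[14] S. Khanna, R. Motwani, M. Sudan and U. Vazirani. On syntactic versus computational views of approximability. *SIAM Journal on Computing* 28:164–191, 1998.

[15] A. Mastin, P. Jaillet and S. Chin. Randomized minmax regret for combinatorial optimization under uncertainty. *ISAAC 2015*; arXiv:1401.7043.

[16] V. Traub and R. Zenklusen. Local search for weighted tree augmentation and Steiner tree. *SODA 2022*.
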